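\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\ALG}{\textsc{CMAB-PR}}

\title{Stochastic Top-$K$ Subset Bandits with Unknown Non-Linear Feedback:\\ The Price of Adaptation Is Linear in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent repeatedly chooses $K$ out of $N$ arms and observes one non-linear aggregate reward. Suppose only that the arms have a hidden order, and that replacing an arm by a better one never lowers the mean reward. Existing polynomial regret bounds for this model need a bi-Lipschitz condition as well. We determine when polynomial regret is possible without it, for all $K$, and what it costs not to know the reward function. For every class of instances that is closed under making correct decisions about arms, an explicit formula in the gap and the variance of uniform play gives the minimax regret over $T$ rounds, up to a factor $\tilde O(N)$ and an additive $\tilde O(\sqrt{NT})$. One linear-space algorithm meets this guarantee on all such classes at once. The factor $N$ is optimal up to logarithms for every $K$ between a multiple of $\log^2N$ and $N/2$. The same algorithm has regret $\tilde O(\sqrt{NKT})$, as for linear rewards, for every symmetric increasing submodular function of independent, stochastically ordered arms. With a larger polynomial factor, the characterization extends to position-dependent rewards.
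\end{abstract}

\section{Introduction}

In a Combinatorial Multi-Armed Bandit (CMAB), an agent selects several arms in each round. Often it sees only their joint outcome: whether a user liked some item of a list, whether enough servers answered before a deadline, or how much a bundle earned. This outcome is rarely a sum, and its dependence on the arms is rarely known. Treating the $\binom NK$ actions as unrelated is hopeless unless $K$ is very small.

\citet{source} observed that an \emph{order} on the arms can take the place of linearity. If the arms are ordered by stochastic dominance and the reward is symmetric and increasing, then comparing actions is a way to compare arms. Their algorithm CMAB-SM has regret $\tilde O(K^{1/2}N^{1/3}T^{2/3})$ in linear space,\footnote{Throughout, $\tilde O$ hides powers of $\log(NT)$, and $c,C$ denote positive absolute constants.} and its successor DART \citep{dart} has regret $\tilde O(K\sqrt{NKT})$. Both bounds treat a bi-Lipschitz parameter $U$ as a constant. This is a serious restriction. For the maximum of Bernoulli arms, $U\ge2^{K-1}$ as soon as $K+1$ arms have distinct means above $1/2$. Yet the restriction cannot just be dropped. If $K$ arms always return $1$, the others return $0$, and the reward is the minimum, then the agent must search through a constant fraction of all actions.

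Two questions follow. Which ordered problems admit regret polynomial in $N$ and $K$? And how much does an agent lose by treating the reward as a black box, compared with an agent designed for it? This paper answers both. The first answer is that a plateau is the only obstacle: a state, reachable by correct decisions, in which random actions are clearly suboptimal but look alike. The second answer is a factor $N$, up to logarithms.

\subsection{Our Contributions}

A \emph{residual} of an instance is the problem left after accepting some optimal arms and rejecting some suboptimal ones. A class $\F$ is \emph{hereditary} if it is closed under residuals and relabeling. Write $R_T^*(\F)$ for its minimax regret. For an instance $\nu$, let $G(\nu)$ be the median gap of a uniformly random action, and let $V(\nu)$ be the variance of that action's mean reward on the arcsine scale. Put
\[
\Gamma_T(\F)=\sup_{\nu\in\F}\ G(\nu)\min\{T,\,1/V(\nu)\}.
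\]
\begin{enumerate}
\item Every hereditary class satisfies $R_T^*\ge c\,\Gamma_T$. Our algorithm \ALG\ is given only $N$, $K$ and $T$, stores $O(N)$ numbers, and has regret $\tilde O(N\,\Gamma_{\lceil T/N\rceil}+\sqrt{NT})$ on every such class (Theorem~\ref{thm:main}). No constant depends on $K$. In particular, regret $\mathrm{poly}(N)\sqrt T$ is attainable, up to logarithms, exactly when $G^2/V$ is polynomially bounded.
\item The factor $N$ cannot be improved. For $C\log^2N\le K\le N/2$ and a suitable horizon, every algorithm has regret $\Omega(T)$ on some hereditary class whose minimax regret is $\tilde O(T/N)$ (Theorem~\ref{thm:price}). Without heredity, the loss is exponential (Proposition~\ref{prop:her}).
\item Under diminishing returns, \ALG\ has regret $\tilde O(\sqrt{NKT})$ against the exact optimum, with no Lipschitz condition (Theorem~\ref{thm:dr}). This covers the maximum and every increasing concave utility of the sum.
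\item The characterization extends, with a larger polynomial factor, to rewards that depend on ordered positions (Theorem~\ref{thm:rank}). Non-symmetric rewards were left open by \citet{source}.
\end{enumerate}

\subsection{Key techniques}

The lower bound says that a plateau of variance $V$ takes about $1/V$ rounds to leave. The main work is a converse: while playing uniformly, the agent can settle the fate of one arm per $\tilde O(1/V)$ rounds on average. We compare arms inside random subcubes of all dyadic dimensions. An entropy chain rule shows that these comparisons capture the whole variance. The resulting win and loss rates are monotone in the hidden order, and a counting argument shows that constant-factor estimates of them suffice to accept or reject arms at the required speed.

To show that the factor $N$ is necessary, we hide a shortcut that an informed agent can unlock by examining a few arms. An uninformed agent must examine nearly all of them. Any residual that destroys the shortcut is so much smaller that blind search becomes fast.

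\subsection{Related Work}

The closest works are \citet{source} and \citet{dart}. From DART we take the ordinal assumption and the scheme of accepting and rejecting arms while playing uniformly among the rest. \citet{csar} treat sums of independent arms. For linear rewards bounded by one, the minimax rate is $\tilde\Theta(\sqrt{NKT})$ when $K\le N/2$; see \citet{dart} for a stochastic lower bound and \citet{mset} for an efficient algorithm. \citet{chen16} allow general monotone rewards but observe each chosen arm. \citet{han} show that adversarial non-polynomial rewards force regret of order $\sqrt{N^KT}$ for fixed $K$. Work on submodular bandits competes with the greedy solution \citep{tajdini} or with a $1-1/e$ fraction of the optimum \citep{nikolaou}.

The ratio $G^2/V$ resembles the information ratio of \citet{russo}, and plateaus resemble the burn-in period of ridge bandits \citep{ridge}. General theories of structured bandits \citep{dec,chen24} leave a gap governed by the size of the model class, which here can be exponential in $K$. Their algorithms are also given the class.

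Several ideas come from elsewhere. Competing with an agent that knows the instance up to labels is a standard form of instance optimality \citep{cohenaddad}, and the hereditary benchmark is modeled on hereditary discrepancy \citep{bansal}. Random restrictions are used to expose variance by \citet{eldan} and to orient coordinates by \citet{unate}. Our random budgets are in the spirit of \citet{luby}, and our hidden shortcuts resemble the cheat sheets of \citet{cheat}.

\subsection{Organization}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes \ALG. Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:concl} lists open questions. Every proof that is only outlined in the text is given in full in the appendices.

\section{Problem Formulation and Assumptions}\label{sec:model}

\subsection{Problem Setup}

An action is a $K$-subset of the $N$ arms, where $1\le K<N$. In round $t$ the agent plays $S_t$ and observes a reward in $[0,1]$, drawn afresh from a law that depends only on $S_t$ and has mean $\mu(S_t)$. We call $\mu$ the instance. The regret is
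\[
R_T=T\max_S\mu(S)-\E\sum_{t=1}^T\mu(S_t).
\]
For a class $\F$ of instances, $R_T^*(\F)$ is the infimum over algorithms of the worst regret over all $\mu\in\F$ and all reward laws with means $\mu$. These algorithms may depend on $\F$, $T$ and the action set. All our lower bounds use Bernoulli rewards.

\subsection{Assumptions}

We write $J+i$ for $J\cup\{i\}$. The main result needs one assumption.

\begin{assumption}[Order]\label{as:order}
The arms carry an unknown total order $\succ$ such that $\mu(J+i)\ge\mu(J+j)$ whenever $i\succ j$ and $J$ is a set of $K-1$ other arms.
\end{assumption}

We call such an instance \emph{ordered}, and regard the order as part of it. The set $S^*$ of the top $K$ arms is optimal. In the model of \citet{source}, the reward is $f((X_i)_{i\in S})$, where $f$ is symmetric and increasing and the $X_i$ are independent and ordered by first-order stochastic dominance (FSD). Coupling $X_i\ge X_j$ shows that Assumption~\ref{as:order} holds there.

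\begin{definition}[Residual and hereditary class]
Let $A$ and $M$ be disjoint sets of arms with $A\subseteq S^*\subseteq A\cup M$. The residual with accepted arms $A$ and active arms $M$ is the ordered instance $\nu(S)=\mu(A\cup S)$, in which $k=K-|A|$ of the $n=|M|$ active arms are chosen. A class of ordered instances is hereditary if it is closed under residuals and relabeling of arms. The smallest hereditary class containing $\mu$ is denoted by $\F(\mu)$.
\end{definition}

We measure differences of means through $\phi(x)=\arcsin\sqrt x$. On $[1/4,3/4]$ this changes them only by constant factors.

\begin{definition}[Gap and variance]
For an instance $\nu$ and a uniformly random action $S$, let
\[
\Delta(\nu)=\max\nu-\E\,\nu(S),\qquad G(\nu)=\max\nu-\mathrm{med}\,\nu(S),\qquad V(\nu)=\mathrm{Var}\,\phi(\nu(S)),
\]
where $\mathrm{med}$ is the smallest median.
\end{definition}

The inverse of $\phi$ is $1$-Lipschitz, and a median lies within one standard deviation of the mean. Hence
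\begin{equation}\label{eq:median}
\Delta(\nu)\le G(\nu)+\sqrt{V(\nu)}.
\end{equation}

The next assumption is used only in Theorem~\ref{thm:dr}.

\begin{assumption}[Diminishing returns]\label{as:dr}
There is $\kappa\ge1$ with the following property. Let $i\succ j$, and let $J,J'$ be sets of $K-1$ other arms, where $J'$ arises from $J$ by replacing some arms with better ones. Then
\[
\mu(J'+i)-\mu(J'+j)\le\kappa\,\big(\mu(J+i)-\mu(J+j)\big).
\]
\end{assumption}

In the FSD model, this holds with $\kappa=1$ if $f$ is submodular, meaning that $f(x,\mathbf y)-f(x',\mathbf y)$ is non-increasing in $\mathbf y$ for $x\ge x'$. To see this, couple the outcomes in each slot by their quantiles. The two-sided continuity condition of \citet{source} gives $\kappa=U^2$.

\section{Proposed Algorithm}\label{sec:alg}

\ALG\ works in phases, each consisting of a call to PROBE and a call to RESOLVE. It keeps a set $A$ of accepted arms, which it adds to every action, and a set $M$ of active arms. In this section, $\nu$ is the current residual, with $1\le k<n$. Let $m=\min\{k,n-k\}$, and let $\D$ be the set of powers of two in $[1,m]$.

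A \emph{$d$-frame} $F$ consists of $d$ disjoint pairs of active arms and a base of $k-d$ further active arms. Its $2^d$ actions consist of the base and one arm from each pair. We write $F_d$ for a uniformly random $d$-frame. For a pair $\{i,j\}$ of $F$, let $x_i$ be the average of $\nu$ over the actions of $F$ that contain $i$. The \emph{advantage} of $i$ is
\[
Z_i(F)=\phi(x_i)-\phi(x_j).
\]
Unpaired arms have advantage zero. Assumption~\ref{as:order} gives $Z_i(F)\ge0$ when $i\succ j$.

For the analysis, number the active arms $1\succ2\succ\dots\succ n$. For $i<j$ define
\[
w_{ij}=\sum_{d\in\D}\E\big[Z_i(F_d)^2\,\one\{i\text{ is paired with }j\}\big].
\]
The \emph{win score} and \emph{loss score} of arm $i$ are
\[
w_i^+=\sum_{j>i}w_{ij}=\sum_{d\in\D}\E\big[(Z_i(F_d))_+^2\big],\qquad
w_i^-=\sum_{j<i}w_{ji}=\sum_{d\in\D}\E\big[(-Z_i(F_d))_+^2\big].
\]

\begin{lemma}[Scores respect the order]\label{lem:order}
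We have $w_1^+\ge\dots\ge w_n^+$ and $w_1^-\le\dots\le w_n^-$. Also, $w_{ij}\ge w_{rj}$ for $i<r<j$.
\end{lemma}
\begin{proof}
Let $i<r$, and let $\pi$ exchange these two arms. If $i\in S$, then $\nu(\pi S)\le\nu(S)$. If $i\notin S$, then $\nu(\pi S)\ge\nu(S)$. Therefore $Z_i(F)\ge Z_r(\pi F)$ for every frame. Since $\pi F_d$ is uniform, the first two claims follow. For the third, $j$ is paired with $i$ in $F$ exactly when it is paired with $r$ in $\pi F$, and both advantages are then non-negative.
\end{proof}

\begin{algorithm}[t]
\caption{\ALG$(N,K,T)$}
\begin{algorithmic}[1]
\State $\lambda\gets\lceil3\log(2NT)\rceil$;\quad $\bar b\gets\lceil\log_4(NT)\rceil$;\quad $A\gets\emptyset$;\quad $M\gets[N]$
\While{more than one action remains}\Comment{All play stops after round $T$}
\State Draw $b\in\{0,\dots,\bar b\}$ with probability proportional to $4^{-b}$
\State Run PROBE with budget $B=4^b$ to obtain counts $W_i^+,W_i^-$ for $i\in M$
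\State Run RESOLVE; move accepted arms from $M$ to $A$ and delete rejected arms from $M$
\EndWhile
\State Play the remaining action
\end{algorithmic}
\end{algorithm}

\subsection{PROBE}

All counts start at zero. For each $d\in\D$ and each level $\ell=0,\dots,b$, draw $B4^{-\ell}$ independent uniform $d$-frames and process them one at a time.

In each frame, repeat the following $16\lambda4^\ell$ times: play a uniform action of the frame, and then the action that makes the opposite choice in every pair. For a paired arm $i$, let $\hat x_i$ be the average reward of the plays that contained $i$. For each pair $\{i,j\}$ with $\phi(\hat x_i)-\phi(\hat x_j)\ge2^{-\ell}$, add one to $W_i^+$ and to $W_j^-$.

\subsection{RESOLVE}

Write $x\gg y$ for $x>250(y+2\lambda)$. There are two tests for $i$ being better than $j$, namely $W_i^+\gg W_j^+$ and $W_j^-\gg W_i^-$. Accept $i$ if one of these tests holds for at least $n-k$ arms $j$. Reject $j$ if one of them holds for at least $k$ arms $i$. If no action is consistent with these decisions, discard them.

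\subsection{Complexity of \ALG}

The algorithm stores two counts per arm, one frame and its running averages, which is $O(N)$ numbers. A round takes $O(K)$ operations. Each decision in RESOLVE compares a count with an order statistic, so a phase ends with $O(N)$ further operations.

\subsection{Other design options}

One could rank arms by their average reward under uniform play, as DART does. When only a small fraction $p$ of the actions is informative, averaging shrinks the signal by a factor $p$, and detection takes of order $1/p^2$ samples in place of $1/p$. Narrow frames avoid this dilution. Wide frames are needed for the opposite reason: on nearly linear instances, they test many pairs with the same samples.

\section{Regret Analysis of the proposed algorithm}\label{sec:analysis}

\subsection{Bounds on the speed of elimination}

For a residual $\nu$, define the total weight and the weight across the optimal cut by
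\[
\Omega(\nu)=\sum_{i<j}w_{ij},\qquad Q(\nu)=\sum_{i\le k<j}w_{ij}.
\]

\begin{lemma}[Frames capture the variance]\label{lem:var}
$V(\nu)\le2\,\Omega(\nu)$.
\end{lemma}
\begin{proof}
(Outline) Reveal the choices in an $m$-frame one pair at a time. The information gained per step is monotone, so the dyadic steps control the total. See Appendix~\ref{app:var}.
\end{proof}

Let $c_0=10^5$. The \emph{margin} of an arm measures how clearly its scores place it on its side of the cut:
\[
s_i=\begin{cases}
\max\{0,\ w_i^+-c_0w_{k+1}^+,\ w_{k+1}^--c_0w_i^-\},& i\le k,\\
\max\{0,\ w_k^+-c_0w_i^+,\ w_i^--c_0w_k^-\},& i>k.
\end{cases}
\]

\begin{lemma}[One phase]\label{lem:phase}
Given the residual and $B$, the following holds with probability at least $1-4Ne^{-\lambda}$. All decisions of the phase are correct, and every arm with $Bs_i\ge c_0\lambda$ is accepted or rejected.
\end{lemma}
\begin{proof}
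(Outline) Each count equals $B$ times its score, up to a constant factor and an additive $2\lambda$. See Appendix~\ref{app:phase}.
\end{proof}

Constant-factor estimates would be useless if all arms had comparable scores. The next lemma excludes this.

\begin{lemma}[Margins capture the weight]\label{lem:margin}
\[
\Omega(\nu)\le C\sum_is_i,\qquad Q(\nu)\le C\Big(\frac{n-k}n\sum_{i\le k}s_i+\frac kn\sum_{j>k}s_j\Big).
\]
\end{lemma}
\begin{proof}
(Outline) Consider a small fraction of the worst arms. Either they win much less than arm $k$, or together they lose much more. See Appendix~\ref{app:margin}.
\end{proof}

Let $\Delta_t,G_t,V_t,Q_t$ refer to the residual in force in round $t$. Set them to zero once a wrong decision has been made or only one action remains.

\begin{lemma}[Total variance along the run]\label{lem:total}
On every ordered instance, \ALG\ satisfies
\[
R_T\le1+\E\sum_{t\le T}\Delta_t,\qquad \E\sum_{t\le T}V_t\le C\lambda^5N,\qquad \E\sum_{t\le T}Q_t\le C\lambda^5\log\binom NK.
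\]
\end{lemma}
\begin{proof}
(Outline) A phase has expected length $O(\lambda^4)$ and decides arm $i$ with probability of order at least $s_i/\lambda$. We charge $V$ to the decrease of $n$, and $Q$ to the decrease of $\log\binom nk$. See Appendix~\ref{app:total}.
\end{proof}

\subsection{Main Result}

All our lower bounds come from one change-of-measure lemma, which holds on any finite action set.

\begin{lemma}[Time spent on a plateau]\label{lem:lower}
Let $\nu_0$ be a fixed mean-reward function and $\nu$ a random one. Suppose that every action $S$ satisfies
\[
\P\big(\max\nu-\nu(S)\ge g\big)\ge\tfrac12,\qquad \E\big(\phi(\nu(S))-\phi(\nu_0(S))\big)^2\le v.
\]
With Bernoulli rewards, every algorithm has regret at least $c\,g\min\{T,1/v\}$ on average over $\nu$.
\end{lemma}
\begin{proof}
(Outline) For $c/v$ rounds, the likelihood ratio against $\nu_0$ is likely to stay bounded below. See Appendix~\ref{app:lower}.
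\end{proof}

\begin{theorem}\label{thm:main}
Let $\F$ be a hereditary class of ordered instances with at most $N$ arms. For every $T$,
\[
R_T^*(\F)\ge c\,\Gamma_T(\F).
\]
On every instance in $\F$, the regret of \ALG\ satisfies
\[
R_T\le C\log^5(2NT)\Big(N\,\Gamma_{\lceil T/N\rceil}(\F)+\sqrt{NT}\Big)=\tilde O\Big(N\,R^*_{\lceil T/N\rceil}(\F)+\sqrt{NT}\Big).
\]
\end{theorem}
\begin{proof}
For the lower bound, take $\nu\in\F$ and relabel its arms uniformly at random. Every fixed action then has the value of a uniform action. Apply Lemma~\ref{lem:lower} with $g=G(\nu)$, $v=V(\nu)$ and the constant function $\nu_0=\phi^{-1}(\E\phi(\nu(S)))$.

For the upper bound, let $\tau=\lceil T/N\rceil$. Correct decisions lead to residuals in $\F$, so $G_t\le\Gamma_\tau(\F)(1/\tau+V_t)$. By \eqref{eq:median}, Lemma~\ref{lem:total} and the Cauchy--Schwarz inequality,
\[
R_T\le1+\Gamma_\tau(\F)\big(T/\tau+C\lambda^5N\big)+\sqrt{C\lambda^5NT}.
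\]
It remains to use $T/\tau\le N$ and the lower bound at horizon $\tau$.
\end{proof}

For $\F=\F(\mu)$, the competitor knows the entire function $\mu$. It lacks only the labels and the identity of the residual it faces. The theorem also gives a criterion for each regret exponent.

\begin{corollary}[When polynomial regret is possible]\label{cor:poly}
Let $\F$ be as in Theorem~\ref{thm:main}, and let $1/2\le\beta<1$. If $G(\nu)\le L\,V(\nu)^{1-\beta}$ for all $\nu\in\F$, then \ALG\ has regret $\tilde O(LN^{1-\beta}T^\beta+\sqrt{NT})$. Conversely, if $R_T^*(\F)\le LT^\beta$ for all $T$, then $G(\nu)\le CL\,V(\nu)^{1-\beta}$ for all $\nu\in\F$.
\end{corollary}
\begin{proof}
The first claim follows from $\min\{\tau,1/V\}\le\tau^\beta V^{\beta-1}$. For the second, use the lower bound at $T=\lceil1/V(\nu)\rceil\le2/V(\nu)$. If $V(\nu)=0$, then $G(\nu)=0$.
\end{proof}

\subsection{Optimality of the factor $N$}

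One might hope to replace the factor $N$ by a polynomial in $K$, or by logarithms. No algorithm can do so.

\begin{theorem}\label{thm:price}
Let $N$ be sufficiently large and $C\log^2N\le K\le N/2$. There is a horizon $T=N^{\Theta(\log N)}$ with the following property. For every algorithm, there is an ordered instance $\mu$ on which its regret is at least $cT$, although
\[
R_T^*(\F(\mu))\le\frac TN(\log N)^C.
\]
\end{theorem}
\begin{proof}
(Outline) The optimal arms become visible when many of them are played together, or when the rest of the action consists of helper arms. Helpers can be recognized only next to a secret combination of weakly marked arms. An informed agent reads the marks of a few arms and then uses the helpers. See Appendix~\ref{app:price}.
\end{proof}

Here $\log T=O(\log^2N)$ and $\sqrt{NT}\le T/N$. So for no $\epsilon>0$ can an algorithm guarantee regret $\tilde O\big(N^{1-\epsilon}(R_T^*(\F)+\sqrt{NT})\big)$ on all hereditary classes, while \ALG\ does so for $\epsilon=0$.

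Closure under residuals is also necessary. It is not possible to compete with an agent that only has to solve the relabelings of $\mu$.

\begin{proposition}\label{prop:her}
Let $K\ge2$ and $N=4K$. For every algorithm and horizon $T$, there is an ordered instance on which its regret is at least $c\min\{T,2^K\}$, although the relabelings of that instance have minimax regret $O(N^5\log(NT))$.
\end{proposition}
\begin{proof}
Give $2K$ arms the type $0$, and give the others the distinct types $1,\dots,2K$. Let $y(S)$ be the sum of the types in $S$, and let $\eta=1/(8K^2)$. Choose $S^*$ uniformly among the $K$-sets of type-$0$ arms, and $z$ uniformly among the $(K-1)$-sets of other arms. Put $\mu(S^*)=1$, and otherwise
\[
\mu(S)=\tfrac12-\eta\,y(S)+\tfrac\eta2\one\{S=z+i\text{ for some }i\in S^*\}.
\]
Rank $S^*$ first and the remaining arms by increasing type. This instance is ordered, because lowering a type gains at least $\eta$ in the second term. A fixed action differs from $\nu_0=\frac12-\eta y$ with probability at most $2^{1-K}$. Lemma~\ref{lem:lower} with $g=1/4$ gives the lower bound.

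An informed agent can determine any $\mu(S)$ exactly from $O(K^4\log(NT))$ plays, with error probability $(NT)^{-2}$. Unless it meets the value $1$, it learns all types from $O(N)$ single swaps. It then knows $z$, and finds $S^*$ by evaluating the actions $z+i$.
\end{proof}

\subsection{Rewards with diminishing returns}

\begin{theorem}\label{thm:dr}
Under Assumptions~\ref{as:order} and~\ref{as:dr}, the regret of \ALG\ is at most
\[
C\kappa\sqrt{\lambda^5NT\log\tbinom NK}=\tilde O\big(\kappa\sqrt{NKT}\big).
\]
\end{theorem}
\begin{proof}
(Outline) Every residual satisfies $\Delta^2\le\kappa^2nQ$, and Lemma~\ref{lem:total} bounds the sum of the $Q_t$. See Appendix~\ref{app:dr}.
\end{proof}

For $\kappa=1$ and $K\le N/2$, this matches up to logarithms the lower bound of \citet{dart} for linear rewards with correlated arms. Thus an unknown submodular function of FSD-ordered arms costs no more than the worst linear reward. For constant $U$, the theorem also removes a factor $K$ from the bound of DART.

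\subsection{Handling non-symmetric rewards}

Now let an action be a ranking of all $N$ arms. Lists of length $K$ are the case in which the reward ignores later positions. Call $\mu$ ordered if exchanging two arms so that the better one comes earlier never lowers the mean. An example is $\mu(\sigma)=g(\sum_pa_p\theta_{\sigma(p)})$, where $a_1\ge a_2\ge\cdots$ and $g$ is any non-decreasing function.

A residual now cuts the positions into consecutive blocks and confines each arm to the block containing its true rank. Hereditary classes, $G$, $V$ and $\Gamma_T$ are defined as before.

\begin{theorem}\label{thm:rank}
Every hereditary class $\F$ of ordered ranking instances on $N$ arms satisfies $R_T^*(\F)\ge c\,\Gamma_T(\F)$. One polynomial-time algorithm has regret $\tilde O(N^7\,\Gamma_T(\F)+N^{7/2}\sqrt T)$ on all such classes.
\end{theorem}
\begin{proof}
(Outline) The blocks are the components of the graph of pairs not yet compared. Any variance must show up along an edge of this graph. See Appendix~\ref{app:rank}.
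\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

An order on the arms is enough to make one black-box algorithm polynomially competitive on every hereditary class, for every $K$. The worst-case price is $N$ up to logarithms, and the hard classes are exactly those that contain plateaus.

Three matters remain open. The constants and the factor $\log^5(NT)$ are far too large for practical use. Theorem~\ref{thm:price} uses a quasi-polynomial horizon, and the price may be smaller when $K\ll N$ and $T$ is polynomial in $N$. Finally, we do not know the right exponent in Theorem~\ref{thm:rank}.

\appendix

\section{Fundamental Lemmas}

Let $h$ be the binary entropy in nats, and let $\kl$ be the relative entropy between Bernoulli laws. With $u=(x+y)/2$, put
\[
\JS(x,y)=h(u)-\tfrac12h(x)-\tfrac12h(y)=\tfrac12\kl(x,u)+\tfrac12\kl(y,u).
\]
This function is jointly convex because $\kl$ is.

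\begin{lemma}\label{lem:phi}
Let $x,y\in[0,1]$ and $\delta=\phi(x)-\phi(y)$. Then
\[
\sqrt{xy}+\sqrt{(1-x)(1-y)}=\cos\delta,\qquad \JS(x,y)\le\delta^2\le\kl(x,y).
\]
If $\hat x$ is the average of $p$ i.i.d.\ variables in $[0,1]$ with mean $x$, then $\P(|\phi(\hat x)-\phi(x)|>\epsilon)\le2e^{-p\epsilon^2}$.
\end{lemma}
\begin{proof}
The identity is the subtraction formula for the cosine. Jensen's inequality gives $\kl(x,y)\ge-2\log\cos\delta\ge\delta^2$. Bounding $\kl$ by $\chi^2$ and using $(\sqrt x+\sqrt y)^2\le4u$, together with the same bound for the complements, we get
\[
\JS(x,y)\le\frac{(x-y)^2}{4u}+\frac{(x-y)^2}{4(1-u)}\le(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2=2-2\cos\delta\le\delta^2.
\]
By Theorem~1 of \citet{hoeffding}, $\P(\hat x\ge y)\le e^{-p\,\kl(y,x)}$ for $y\ge x$, and likewise for the lower tail. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:dyadic}
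For $0\le z\le\pi/2$ and every integer $b\ge0$,
\[
\sum_{\ell=0}^b4^{-\ell}\one\{z\ge\tfrac32\,2^{-\ell}\}\ge\frac{z^2}9-\frac{4^{-b}}4,\qquad
\sum_{\ell=0}^b4^{-\ell}\one\{z\ge\tfrac12\,2^{-\ell}\}\le6z^2.
\]
\end{lemma}
\begin{proof}
If the first sum has no non-zero term, its claimed bound is negative. Otherwise its largest term has $2^{-\ell}\ge z/3$. The second sum is geometric, with largest term at most $4z^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $S,S'$ be independent uniform actions. Given $|S\setminus S'|=r\le m$, we can generate them by drawing $F_m$, drawing a uniform action $S$ of $F_m$, and switching $r$ random pairs. Both $S$ and $S'$ are then uniform among the actions of $F_m$. Let $\bar x(F)$ be the average of $\nu$ over the actions of $F$. Lemma~\ref{lem:phi} gives
\[
2V=\E\big(\phi(\nu(S))-\phi(\nu(S'))\big)^2\le4\,\E\big(\phi(\nu(S))-\phi(\bar x(F_m))\big)^2\le4\,\E\,\kl\big(\nu(S),\bar x(F_m)\big).
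\]
Put $e_d=\E\,h(\bar x(F_d))$, where $F_0$ is a uniform action. The last expectation above equals $e_m-e_0$.

Fixing a random choice in a random pair $\{i,j\}$ of $F_d$ produces a uniform $(d-1)$-frame. Hence
\[
I_d:=e_d-e_{d-1}=\E\,\JS(x_i,x_j).
\]
For $d\ge2$, fix instead a random choice in another random pair. This produces a uniform $(d-1)$-frame in which $\{i,j\}$ is a uniform pair. The old vector $(x_i,x_j)$ is the conditional mean of the new one, so convexity gives $I_d\le I_{d-1}$. Grouping the indices into dyadic blocks and using $\JS(x_i,x_j)\le Z_i^2$, we obtain
\[
e_m-e_0\le\sum_{d\in\D}d\,I_d\le\sum_{d\in\D}\E\sum_{\text{pairs }\{i,j\}\text{ of }F_d}Z_i(F_d)^2=\Omega.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}

In a frame of level $\ell$, each repetition gives every paired arm $i$ exactly one reward, with mean $x_i$. By Lemma~\ref{lem:phi}, the estimated advantage of $i$ is within $2^{-\ell}/2$ of $Z_i$, except with probability $4e^{-\lambda}$. A phase has at most $\frac43B|\D|$ frames, where $B\le4NT$ and $|\D|\le\log_2N\le\lambda$. So the expected number of exceptional frames for arm $i$ is at most one. Lemma~\ref{lem:dyadic} now gives
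\[
Bw_i^\pm/9-\lambda/4-1\le\E W_i^\pm\le6Bw_i^\pm+1.
\]

A sum $W$ of independent indicators satisfies $\E e^{\pm W}\le\exp((e^{\pm1}-1)\E W)$. Hence $\E W/2-\lambda\le W\le2\E W+\lambda$, except with probability $2e^{-\lambda}$. With probability at least $1-4Ne^{-\lambda}$, all counts therefore satisfy
\[
Bw_i^\pm/18-2\lambda\le W_i^\pm\le12Bw_i^\pm+2\lambda.
\]
Assume this from now on.

If $W_i^\pm\gg W_j^\pm$, then $12Bw_i^\pm+2\lambda>216(W_j^\pm+2\lambda)+2\lambda\ge12Bw_j^\pm+2\lambda$, so $w_i^\pm>w_j^\pm$. By Lemma~\ref{lem:order}, both tests report only true relations. Thus every decision is correct.

Conversely, if $w_i^\pm\ge c_0(w_j^\pm+\lambda/B)$, then $W_i^\pm>3000Bw_j^\pm+1000\lambda\ge250(W_j^\pm+2\lambda)$. If $Bs_i\ge c_0\lambda$, such an inequality holds between arm $i$ and the nearest arm across the cut. By Lemma~\ref{lem:order}, it then holds for every arm across the cut, and $i$ is decided. \hfill$\square$

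\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

Replace each action by its complement in $M$ and reverse the order. Frames correspond to frames with the same pairs, and all advantages change sign. This exchanges $k$ with $n-k$ and wins with losses. It preserves the pair weights, the margins and both claims. We may therefore assume $k\le n/2$.

Let $u=w_k^+$ and $s=\sum_is_i$. Every arm has $w_i^+\le c_0u+s_i$. Since $\Omega=\sum_iw_i^+=\sum_iw_i^-$ and the loss scores increase,
\begin{equation}\label{eq:omega}
\Omega\le c_0nu+s,\qquad w_k^-\le2\Omega/n.
\end{equation}
We claim that $nu\le Cs$. Put $\epsilon=1/(16c_0^3)$ and $r=n-\lfloor\epsilon n\rfloor$, so that $r>n/2\ge k$.

\textbf{Case 1: $w_r^+\le u/(2c_0)$.} There are at least $\epsilon n$ arms $j\ge r$, and each has $s_j\ge u/2$. Thus $s\ge\epsilon nu/2$.

\textbf{Case 2: $w_r^+>u/(2c_0)$.} The last part of Lemma~\ref{lem:order} gives
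\[
\sum_{j>r}w_j^-\ge\sum_{j>r}\sum_{i\le r}w_{ij}\ge r\,w_r^+\ge\frac{nu}{4c_0}.
\]
There are at most $\epsilon n$ arms $j>r$, and each has $w_j^-\le c_0w_k^-+s_j$. By \eqref{eq:omega},
\[
\sum_{j>r}w_j^-\le2\epsilon c_0\Omega+s\le\frac{nu}{8c_0}+2s.
\]
Thus $s\ge nu/(16c_0)$, and the claim holds in both cases.

Now \eqref{eq:omega} gives $\Omega\le Cs$. Moreover,
\[
Q\le\sum_{i\le k}w_i^+\le\sum_{i\le k}s_i+c_0ku\le\sum_{i\le k}s_i+C\,\frac kn\,s.
\]
This implies the second inequality, because $k/n\le1/2\le(n-k)/n$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:total}}\label{app:total}

For the analysis, let the last phase run to completion. There are at most $T$ phases, so Lemma~\ref{lem:phase} bounds the probability of any wrong decision by $4NTe^{-\lambda}\le1/T$. Given the history before a phase and its budget, the schedule is fixed and each action of the phase is uniform on the current residual. This proves the first claim.

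A phase lasts $32\lambda|\D|(b+1)4^b$ rounds, and the value $b$ has probability between $\frac344^{-b}$ and $4^{-b}$. So its conditional expected length is at most $C\lambda^4$.

Consider a phase that starts from a correct state, and let $p_i$ be the conditional probability that it decides arm $i$. Note that $s_i\le|\D|\pi^2/4\le3\lambda$. If $s_i\ge c_0\lambda/(NT)$, some admissible budget lies in $[c_0\lambda/s_i,\,4c_0\lambda/s_i)$, and Lemma~\ref{lem:phase} gives $p_i\ge s_i/(11c_0\lambda)$. In all cases,
\begin{equation}\label{eq:pi}
s_i\le C\lambda\big(p_i+1/(NT)\big).
\end{equation}
By Lemmas~\ref{lem:var} and~\ref{lem:margin}, $V\le C\lambda(\sum_ip_i+1/T)$. The sum $\sum_ip_i$ is the expected decrease of $n$, and $n$ decreases by at most $N$ over the whole run. Multiplying by the expected length and summing over phases proves the second claim.

If a phase accepts $a$ arms and rejects $r$, the fraction of actions that survive is at most
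\[
\min\{(k/n)^a,(1-k/n)^r\}\le\exp\Big(-\frac12\Big(a\,\frac{n-k}n+r\,\frac kn\Big)\Big).
\]
The bound \eqref{eq:pi} also holds when $p_i$ counts only outcomes in which all decisions are correct. Together with Lemma~\ref{lem:margin}, it shows that $Q$ is at most $C\lambda$ times the sum of $1/T$ and the expected decrease of $\log\binom nk$. This potential is non-negative, never increases, and starts at $\log\binom NK\ge\log2$. Summing as before proves the third claim. \hfill$\square$

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Let $\tau=\min\{T,\lceil1/(100v)\rceil\}$. Let $\mathcal E$ be the event that at least $\tau/4$ of the first $\tau$ actions have gap at least $g$ under $\nu$. Under the law $\P_0$, draw $\nu$ but generate rewards from $\nu_0$. The actions are then independent of $\nu$. The expected fraction with gap at least $g$ is at least $1/2$, so $\P_0(\mathcal E)\ge1/3$.

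For $t<\tau$, let $(1+\xi_t)^2$, with $\xi_t\ge-1$, be the likelihood ratio of the $t$-th reward under $\nu$ against $\nu_0$. Put $\delta_t=\phi(\nu(S_t))-\phi(\nu_0(S_t))$. Condition on $\nu$, the past and $S_t$. By Lemma~\ref{lem:phi}, under $\P_0$ the variable $\xi_t$ has mean $\cos\delta_t-1\in[-\delta_t^2/2,0]$ and second moment at most $2-2\cos\delta_t\le\delta_t^2$.

We have $\E_0\sum_{t<\tau}\delta_t^2\le0.01$. Splitting $\sum\xi_t$ into a martingale and its drift gives
\[
\E_0\sum_{t<\tau}\xi_t^2\le0.01,\qquad \E_0\Big|\sum_{t<\tau}\xi_t\Big|\le0.105.
\]
So, outside an event of $\P_0$-probability $0.145$, we have $\sum\xi_t^2\le1/4$ and $\sum\xi_t\ge-1$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the likelihood ratio of the first $\tau-1$ rewards is then at least $e^{-5/2}$. Under the true law, $\mathcal E$ therefore has probability at least $e^{-5/2}/6$. On $\mathcal E$, the gaps sum to at least $g\tau/4$. \hfill$\square$

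\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

All estimates are for sufficiently large $N$. Put
\[
r=\lceil40\log N\rceil,\qquad q=\lceil4r\log_2N\rceil,\qquad k=q+1,\qquad n=N-K+k.
\]
Then $k=\Theta(\log^2N)$, $k\le K$ and $N/2\le n\le N$. We build an instance with $n$ arms and $k$ slots, and pad it at the end. Let $p$ be the probability that a uniform $k$-set meets a fixed $k$-set in at least $r$ arms. Then $N^{-r}\le p\le(k^2/n)^r$. Set
\[
T=\lceil1/p\rceil=N^{\Theta(\log N)},\qquad \eta=\sqrt{np}/k^3.
\]

\paragraph{The instance.}
Fix base types $y_i^0\in\{0,\dots,q\}$, with $\lfloor n/(2q)\rfloor$ arms of each non-zero type. Draw three objects independently:
\begin{itemize}
\item a uniform $k$-set $S^*$ of \emph{keys};
\item a set $H$ of \emph{helpers}, containing each arm of base type $0$ independently with probability $1/2$;
\item a family $\mathcal Z$ of \emph{passwords}, containing each subset of $[q]$ independently with probability $2^{-q/4}\le p$.
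\end{itemize}
Keys get type $0$, and all other arms keep their base type. Let $y(S)$ be the sum of the types in $S$. Call $S$ \emph{open} if $|S\cap S^*|\ge r$ or $S\subseteq S^*\cup H$. Let $a(S)=|S\cap S^*|$ if $S$ is open, and $a(S)=0$ otherwise. Let $e(S)=|S\cap(S^*\cup H)|$ if the set of non-zero types in $S$ is a password, and $e(S)=0$ otherwise. Define
\[
\mu(S)=\frac13+\frac{a(S)}{3k}-\eta\,y(S)+\frac{\eta\,e(S)}{2k}\ \in\ [1/4,3/4].
\]

Rank the keys first, then the other helpers, then the remaining arms by increasing type. An improving swap never decreases $a$. If it preserves the type, it does not decrease $e$. Otherwise it gains at least $\eta$ in the third term and loses at most $\eta/2$ in the fourth. Hence $\mu$ is ordered.

Call $(H,\mathcal Z)$ \emph{regular} if $|H|\ge n/5$ and every set of at least $q/2$ non-zero types contains a password. The second condition fails with probability at most $2^q\exp(-2^{q/4})$. So regularity has probability at least $1/2$.

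\paragraph{Every algorithm has regret $\Omega(T)$.}
Let $\nu_0(S)=\frac13-\eta\sum_{i\in S}y_i^0$, and fix $S$. It is open with probability at most $p+2^{-(k-r)}\le2p$. Its types form a password with probability at most $p$. Outside these events, $|\mu(S)-\nu_0(S)|\le\eta k^2$, and the difference vanishes unless $S$ contains a key. The latter has probability at most $k^2/n$. Thus
\[
\E(\mu(S)-\nu_0(S))^2\le3p+\eta^2k^6/n=4p.
\]
Conditioning on regularity at most doubles these bounds. The map $\phi$ is $2$-Lipschitz on $[1/4,3/4]$, and an action that is not open has gap at least $1/4$. Lemma~\ref{lem:lower} with $g=1/4$ and $v=32p$ yields a regular instance on which the regret is at least $cT$.

\paragraph{An algorithm for $\F(\mu)$.}
Fix a regular instance. The algorithm knows $\mathcal Z$. From the numbers of arms and slots, it also knows how many keys were accepted and how many other arms were rejected.

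With error probability $T^{-2}$, it can determine $a(S)$ from $O(k^2\log T)$ plays. Distinct triples $(a,y,e)$ give means at least $\eta/(2k)$ apart. So it can determine the whole triple from $O(k^2\eta^{-2}\log T)\le k^CT/N$ plays. We call this a \emph{fine evaluation}.

It suffices to find an open action. Swapping a non-key of an open action for a key increases $a$, and every action with $a>0$ is open. Local search on $a$ therefore reaches $S^*$ in $Nk^C\le T/N$ further rounds.

\textbf{Case 1: a key was accepted, or at least $n/32$ arms were rejected.} Let $X$ be the number of keys in a uniform action, counting accepted ones. Every correct decision increases $X$ stochastically. By Bayes' rule, accepting one key in the original instance multiplies $\P(X\ge r)$ by at least $(r/k)/(k/n)\ge n/k^2$.

If no key is accepted and $n'\ge k^2$ arms are active, then $\P(X=x)=\binom kx\binom{n'-k}{k-x}/\binom{n'}k$. For $x\ge r$, one rejection multiplies this by
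\[
1+\frac{xn'-k^2}{(n'-k)^2}\ge1+\frac{r-1}n.
\]
So the first $\lceil n/32\rceil$ rejections multiply it by at least $e^{(r-1)/33}\ge n$.

In both situations, a uniform action has $a>0$ with probability at least $pn/k^2$. Testing uniform actions finds one in $k^CT/N$ expected rounds.

\textbf{Case 2: no key was accepted, and fewer than $n/32$ arms were rejected.} At least $n/6$ helpers are active. At most $n/30$ arms were rejected or turned into keys, so at least $q/2$ non-zero types each retain $n/(5q)$ active arms. Sample $k^2$ active arms uniformly. With probability at least $1-1/N$, the sample contains $k+1$ helpers and an arm of each of these types.

Fine evaluations of single swaps give the differences between the types of the sampled arms. The smallest type is $0$, so they give the types themselves. By regularity, the sample contains a set $P$ of at most $q=k-1$ arms of non-zero type whose types form a password.

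For two sampled arms $i,j$ of type $0$, extend $P$ to a $(k-1)$-set $J$ using other sampled arms of type $0$. Then
\[
e(J+i)-e(J+j)=\one\{i\in S^*\cup H\}-\one\{j\in S^*\cup H\}.
\]
The top $k$ arms under these comparisons lie in $S^*\cup H$, so they form an open action. This takes $O(k^4)$ fine evaluations.

In both cases, the regret, including the cost of the failure events, is at most $k^CT/N$.

\paragraph{Padding.}
If $K>k$, add a fixed set $D$ of $K-k$ arms at the top of the order. Give an action $S$ the mean $\mu(S\setminus D)$ if $D\subseteq S$, and $|S\cap D|/(8|D|)$ otherwise. The result is ordered. Extending $\nu_0$ in the same way preserves the lower bound.

In any residual with more than one action, local search reaches an action of mean at least $1/4$. The active arms of $D$ are exactly those whose replacement drops its mean below $1/8$. Finding them takes $N^C\le T/N$ rounds and leaves a residual of the unpadded instance. \hfill$\square$

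\section{Proof of Theorem~\ref{thm:dr}}\label{app:dr}

Fix a residual $\nu$, which inherits Assumption~\ref{as:dr}. For $i\le k<j$, let $\delta_{ij}$ be the average of $\nu(J+i)-\nu(J+j)$ over all sets $J$ of $k-1$ other active arms. Let $\rho$ be the number of suboptimal arms in a uniform action, and let $g(r)$ be its mean gap given $\rho=r$.

Given $\rho=r\ge1$, there are $r^2$ swaps of a suboptimal arm for an optimal one. A uniform such swap produces a uniform action with $\rho=r-1$. Its mean gain is therefore $\gamma(r)=g(r)-g(r-1)\ge0$.

The swapped pair $(i,j)$ is uniform. Given that pair, the context $J$ is uniform among those with $r-1$ suboptimal arms. For $1\le r'\le r$, replace $r-r'$ of these at random by unused optimal arms other than $i$. This produces the context for $r'$, so Assumption~\ref{as:dr} gives $\gamma(r')\le\kappa\gamma(r)$. Summing over $r'$ yields $g(r)\le\kappa r\gamma(r)$.

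Both $r$ and $g(r)$ are non-decreasing in $r$, and $\E\rho=k(n-k)/n$. By Chebyshev's association inequality,
\[
\frac{k(n-k)}{n(n-1)}\sum_{i\le k<j}\delta_{ij}=\E[\rho^2\gamma(\rho)]\ge\frac{\E[\rho\,g(\rho)]}\kappa\ge\frac{k(n-k)}n\cdot\frac\Delta\kappa.
\]
Hence $\sum_{i\le k<j}\delta_{ij}\ge(n-1)\Delta/\kappa$.

The largest $d\in\D$ exceeds $m/2$, so $F_d$ pairs $i$ with $j$ with probability at least $m/(n(n-1))$. Given this event, $Z_i\ge x_i-x_j\ge0$, and $x_i-x_j$ has mean $\delta_{ij}$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
Q\ge\frac m{n(n-1)}\sum_{i\le k<j}\delta_{ij}^2\ge\frac m{n(n-1)}\cdot\frac{(n-1)^2\Delta^2}{\kappa^2k(n-k)}\ge\frac{\Delta^2}{\kappa^2n}.
\]
By Lemma~\ref{lem:total}, $R_T\le1+\kappa\big(NT\,\E\sum_tQ_t\big)^{1/2}$, and the theorem follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

For the lower bound, relabel the arms uniformly within each block and argue as in Theorem~\ref{thm:main}.

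The upper bound combines random play within blocks, as in TopRank \citep{toprank}, with a path comparison in the style of \citet{dsc}. Maintain a transitively closed partial order of learned relations, initially empty. The blocks are the connected components of its incomparability graph. An arm comparable to both ends of an edge lies above both or below both. Hence the components are totally ordered. As long as all learned relations are true, they define a residual $\nu$.

If no edge remains, play the single remaining action. Otherwise, in each phase, draw $b$ as in \ALG, a uniform edge $e$ of a spanning forest of the graph, and a uniform action $\sigma$. Let $\sigma^e$ be $\sigma$ with the two arms of $e$ exchanged. Play each of these two actions $16\lambda4^b$ times, and estimate
\[
Z_e=\phi(\nu(\sigma))-\phi(\nu(\sigma^e)).
\]
If the estimate has absolute value at least $2^{-b}$, declare the arm that comes earlier in the better action to be the better arm. Then take the transitive closure.

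By Lemma~\ref{lem:phi}, the estimate is within $2^{-b}/2$ of $Z_e$, except with probability $4e^{-\lambda}$. So, with probability at least $1-1/T$, no false relation is ever added. By Lemma~\ref{lem:dyadic}, the probability $p$ that a phase adds a relation satisfies
\[
\max_e\E Z_e^2\le C\big(Np+1/(NT)\big),
\]
where the maximum is over the edges of the forest.

Every permutation $\pi$ of the arms within blocks is a product of at most $N^2$ exchanges along these edges: route the correct arm to a leaf, remove that leaf, and repeat. Each intermediate action is uniform. The triangle inequality in $L^2$ therefore gives
\[
\E\big(\phi(\nu(\sigma))-\phi(\nu(\pi\sigma))\big)^2\le N^4\max_e\E Z_e^2.
\]
For uniform $\pi$, the left side averages to $2V(\nu)$. Thus $V(\nu)\le C(N^5p+N^3/T)$.

At most $N^2$ phases add a relation, and each phase has expected length $O(\lambda^2)$. Hence $\E\sum_{t\le T}V_t\le C\lambda^2N^7$. Every action played is uniform on the current residual. The calculation in the proof of Theorem~\ref{thm:main}, with $\tau=T$, completes the proof. \hfill$\square$

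\end{document}
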